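# EXACT RECOVERY OF GABOR-SPARSE SIGNALS BY LIFTED ALGEBRAIC PURSUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algebraic pursuits (ALPS) threshold analysis coefficients, yet their stable embedding assumption concerns sparse *synthesis*. We ask whether that assumption alone lets such recursions recover every sum of $K$ Gabor atoms. For Gaussian windows it does, once the analysis operator is replaced by an isometric windowed Hankel matrix and singular values are thresholded. Recovery takes polynomial time, is exact without noise, and needs no separation between atoms and no projection oracle. It uses $\mathcal O(K\log(eN/K))$ random measurements at any redundancy, which is order-optimal. We also prove a sharp concentration inequality for sums of Gaussian atoms, and deduce that the original ALPS have an exponentially small error floor on these signals.

## 1. INTRODUCTION

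Compressive sensing (CS) seeks a signal $x^\natural\in\mathbb C^N$ from $M\ll N$ samples

$$u=\Phi x^\natural+n. \tag{1}$$

Cevher's algebraic pursuits, LIHT and FLIHT [1], alternate a gradient step with the map $D^*\mathcal M_KD$. Here $D$ is the analysis operator of a tight frame, and $\mathcal M_K$ keeps the $K$ largest coefficients. The argument in [1] treats this map as the projection onto sums of $K$ atoms, and the final experiment uses a Gabor dictionary of redundancy 43.

For redundant frames, the map is not that projection. If $D^*\mathcal M_KDx=x$, then $\|\mathcal M_KDx\|\ge\|x\|=\|Dx\|$, so $Dx$ is $K$-sparse. In an equal-norm tight frame of redundancy $r$, a single atom already has at least $r$ nonzero coefficients. This leaves a natural question: *can the ALPS recursions recover all sums of $K$ Gabor atoms from stable embedding alone?*

Let $N$ be even, and index signals by $\mathbb Z_N$. The Gaussian *atoms* of width $\sigma>0$ are

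$$\psi^\sigma_{a,b}(t)=\sum_{\tau\in t+N\mathbb Z}e^{-\pi(\tau-a)^2/\sigma^2}e^{2\pi \mathrm i b\tau/N},\qquad (a,b)\in\mathbb R^2 .$$

Let $\Sigma_K$ be the set of linear combinations of at most $K$ atoms of width $\sigma$. The atoms may lie off any grid, be arbitrarily close, and nearly cancel.

For $(a,b)\in\mathbb Z_N^2$, put $\pi(a,b)x(t)=e^{2\pi \mathrm i bt/N}x(t-a)$. Let $g=\psi^\sigma_{0,0}/\|\psi^\sigma_{0,0}\|$ and $g_\lambda=\pi(\lambda)g$. Our dictionary is $\{g_\lambda\}_{\lambda\in\Gamma}$, where $\Gamma$ is either the full grid $\mathbb Z_N^2$ or a lattice

$$\Gamma=\alpha\mathbb Z_N\times\beta\mathbb Z_N,\qquad \alpha,\beta\mid N,\quad \alpha\le\frac{\sigma}{\sqrt2},\quad \beta\le\frac{N}{\sigma\sqrt2}. \tag{2}$$

The redundancy $r=N/(\alpha\beta)$ ranges from $2$ to $N$. We say that $\Phi$ has *stable embedding* (SE) of order $s\ge2$ if, for some $0<\mu\le L$,

$$\mu\|v\|^2\le\|\Phi v\|^2\le L\|v\|^2 \tag{3}$$

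for every combination $v$ of at most $s$ dictionary elements. This is the D-RIP of [2]. Our $\mu$ and $L$ are half those of [1].

We keep both recursions and change only $D$. Suppose that $L/\mu\le\kappa$, where $\kappa<2$ for LIHT and $\kappa<3/2$ for FLIHT, and that $s\ge C_\kappa K$. We show that every $x^\natural\in\Sigma_K$ is recovered with

$$\|x_i-x^\natural\|\le C_\kappa\,\rho_\kappa^{\,i}\,\|x^\natural\|+C_\kappa\|n\|/\sqrt L,\qquad \rho_\kappa<1. \tag{4}$$

The constants depend only on $\kappa$.

To our knowledge, no polynomial-time decoder was known to satisfy (4) for highly redundant Gabor dictionaries. Signal-space methods [3, 4] assume an exact or near-optimal projection onto the sparse model, and [4] leaves its efficient computation open. Known instances rely on incoherence or separation [5]. Analysis methods [2, 6] are efficient, but their error contains the tail of $Dx^\natural$, which need not vanish on $\Sigma_K$. Bounding this tail through a *localization factor* for practical dictionaries is posed as a problem in [7].

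Our construction has several antecedents. Hankel liftings recover sums of pure exponentials without separation from $\mathcal O(K\log^2N)$ weighted Gaussian measurements [8]. Hard thresholding of Hankel matrices, and its analogy with tight-frame analysis, appear in [9]. Our lifting is a finite periodic version of the Hankel forms on Fock space [10], and Lemma 1(4) is a discrete counterpart of their trace-class criterion. The contributions here are the recovery guarantee (4), its optimal measurement count, and the sharp inequality of Theorem 4.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|Z\|_1$ for the nuclear norm, and $\langle x,y\rangle=y^*x$. The map $\mathcal M_R$ returns a best approximation of rank at most $R$. For a diagonal matrix, it keeps the $R$ largest entries. We set

$$\|x\|_G=\frac1N\sum_{\lambda\in\mathbb Z_N^2}|\langle x,g_\lambda\rangle|,\qquad \|x\|_\Gamma=\min\Big\{\sum_{\lambda\in\Gamma}|c_\lambda|:\ x=\sum_{\lambda\in\Gamma}c_\lambda g_\lambda\Big\}.$$

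Parseval's identity in the frequency variable gives, for all $x,\varphi\in\mathbb C^N$,

$$\sum_{\nu\in\mathbb Z_N^2}|\langle x,\pi(\nu)\varphi\rangle|^2=N\|x\|^2\|\varphi\|^2. \tag{5}$$

**Organization.** Section 2 introduces the lifting. Section 3 states the algorithms and their guarantees. Section 4 treats measurement counts and the original ALPS. Section 5 concludes, and the appendix contains the proofs.

## 2. THE LIFTING: RELEVANT PROPERTIES AND INEQUALITIES

**Properties.** Let $w=\omega\,\psi^\sigma_{1/2,0}$, with $\omega>0$ chosen so that $\|w\|=1$. Define an $N\times N$ matrix by

$$(Hx)(j,k)=x(j+k)\,w(j-k),\qquad j,k\in\mathbb Z_N. \tag{6}$$

Its adjoint is $(H^*Z)(t)=\sum_jw(2j-t)Z(j,t-j)$. Let $J=\pi(N/2,0)$ be the half-period shift.

**Lemma 1.** *The lifting $H$ has the following properties.*

1. $\|Hx\|=\|x\|$.
2. $H(\pi(2a,b)x)=\pi(a,b)\,(Hx)\,\pi(a,b)^T$ *for all integers $a,b$.*
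3. *For real $a,b$, put $f=\psi^{\sigma/\sqrt2}_{a/2+1/4,\,b}$ and $h=\psi^{\sigma/\sqrt2}_{a/2-1/4,\,b}$. Then*
$$H\psi^\sigma_{a,b}=\omega\big(fh^T+(Jf)(Jh)^T\big).$$
*In particular, $\operatorname{rank}Hx\le2K$ for every $x\in\Sigma_K$.*
4. $\|H^*Z\|_G\le\sqrt2\,\|Z\|_1$ *for every matrix $Z$.*

Parts (1) and (3) turn synthesis sparsity into low rank without distortion. Part (4) goes in the other direction: every low-rank matrix maps back to a signal with a small $\ell_1$ expansion. Together they give $\|x\|_G\le2\sqrt K\|x\|$ on $\Sigma_K$.

**Inequalities.** The next two lemmata convert such expansions into control of $\Phi$.

**Lemma 2.** *We have $\|x\|_\Gamma\le\chi\|x\|_G$, with $\chi=1$ for the full grid and $\chi=5/2$ for the lattices (2).*

**Lemma 3.** *Under (3), every $x\in\mathbb C^N$ satisfies*

$$\mu\|x\|^2-\frac{L-\mu}{s-1}\|x\|_\Gamma^2\ \le\ \|\Phi x\|^2\ \le\ L\|x\|^2+\frac{L-\mu}{s-1}\|x\|_\Gamma^2 .$$

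Lemma 3 is a dictionary form of Oliveira's transfer principle [11], and is proved by Maurey's sampling argument.

## 3. LIFTED ALGEBRAIC PURSUITS

Let $D$ be a linear isometry from $\mathbb C^N$ into a space of matrices, such that

$$\|D^*Z\|_\Gamma\le c\,\|Z\|_1\quad\text{for all }Z. \tag{7}$$

By Lemmata 1 and 2, $D=H$ qualifies with $c=\sqrt2\chi$. Starting from $x_0=x_{-1}=0$, iterate

$$y_i=x_i+\theta_i(x_i-x_{i-1}),\qquad x_{i+1}=D^*\mathcal M_R\Big(D\big(y_i+\tfrac1L\Phi^*(u-\Phi y_i)\big)\Big). \tag{8}$$

With $D=H$, an iteration costs one gradient, $\mathcal O(N^2)$ further operations, and one truncated $N\times N$ SVD.

For an arbitrary signal $x^\natural$, put $T=Dx^\natural-\mathcal M_R(Dx^\natural)$ and

$$q=1-\frac\mu L,\qquad \eta=\frac{4c^2R}{s-1},\qquad \Delta=\|T\|+\frac{\|T\|_1}{\sqrt R}+\frac{\|n\|}{\sqrt L}.$$

Both theorems below assume (3), (7) and $\eta\le1$.

**LIHT.** This is the choice $\theta_i=0$.

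**Theorem 1.** *If $\rho=2q(1+\eta)<1$, then*

$$\|x_i-x^\natural\|\le\rho^i\|x^\natural\|+\frac{7\Delta}{1-\rho}.$$

**FLIHT.** Here $\theta_i$ are Nesterov's weights, as in [1]. We use only that $\theta_i\in[0,1]$.

**Theorem 2.** *If $\gamma=1-3q(1+4\eta)>0$, then*

$$\|x_{i+1}-x^\natural\|\le\gamma^{-1/2}\Big(1+\frac\gamma2\Big)^{-\lfloor i/2\rfloor/2}\|x^\natural\|+15\gamma^{-3/2}\Delta .$$

**Recovery of $\Sigma_K$.** Take $D=H$ and $R=2K$. For $x^\natural\in\Sigma_K$, Lemma 1(3) gives $T=0$, and $\eta=16\chi^2K/(s-1)$. The conditions $L/\mu<2$ and $L/\mu<3/2$ are equivalent to $2q<1$ and $3q<1$, respectively. A sufficiently large constant ratio $s/K$ therefore gives (4).

For example, on the full grid, $s=64K+1$ and $L/\mu\le3/2$ give the LIHT bound

$$\|x_i-x^\natural\|\le(5/6)^i\|x^\natural\|+42\|n\|/\sqrt L .$$

Although (3) involves only the dictionary, the conclusion covers off-grid atoms. It also covers limits of colliding atoms, since the rank condition is closed.

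The canonical tight dictionary $\{S^{-1/2}g_\lambda\}_{\lambda\in\Gamma}$, where $S=r^{-1}\sum_{\lambda\in\Gamma}g_\lambda g_\lambda^*$, is handled by running (8) on $\Phi S^{-1/2}$ and applying $S^{-1/2}$ to the output. This changes $L/\mu$ by at most the condition number of $S$.

## 4. MEASUREMENTS AND LOCALIZATION

**Number of measurements.** The usual union bound over supports depends on the dictionary size. The lifting removes this dependence.

**Theorem 3.** *(a) Let $s\le N$ and $0<\epsilon<1$. Let $\Phi$ have iid $\mathcal N(0,1/M)$ or symmetric $\pm1/\sqrt M$ entries, with $M\ge C\epsilon^{-2}s\log(eN/s)$. With probability at least $1-e^{-c'\epsilon^2M}$,*

$$(1-\epsilon)\|v\|\le\|\Phi v\|\le(1+\epsilon)\|v\|\quad\text{for all }v\in\Sigma_s .$$

*Here $C$ and $c'$ are positive absolute constants.*

*(b) Let $K<N/8$, and let $\Phi\in\mathbb C^{M\times N}$ satisfy $\|\Phi g_\lambda\|\le1$ for all $\lambda\in\mathbb Z_N^2$. Suppose some decoder has error at most $C_0\|n\|$ for all $x^\natural\in\Sigma_K$ and all $n$. Then*

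$$M\ge\frac{K\log(N/8K)}{4\log(1+4C_0)} .$$

Since $\Sigma_s=\Sigma_N$ for $s>N$, the restriction $s\le N$ is harmless. Thus the lifted ALPS recover all of $\Sigma_K$ from $\mathcal O(K\log(eN/K))$ measurements. For $K\le N/16$, no stable decoder improves this order.

**Localization of the analysis coefficients.** Iterating the lifting gives a sharp bound on how far a sum of atoms can spread.

**Theorem 4.** *For every $x\in\Sigma_K$ and every $p\in\{1,\frac12,\frac14,\dots\}$,*

$$\frac1N\sum_{\lambda\in\mathbb Z_N^2}|\langle x,g_\lambda\rangle|^{2p}\le\frac{K^{1-p}}{p}\,\|x\|^{2p}. \tag{9}$$

*For each $K$ and $p$, this is the best constant valid for all $N$ and $\sigma$.*

Well-separated atoms of equal size are asymptotically extremal, so clustering and cancellation never make the spread worse. On the real line, estimates of this form with some constant depending on $p$ follow from [10, 12]. For $K=1$, the constant in (9) is the one in Lieb's reverse-direction bound [13]. At $p=1/2$, (9) shows that the localization factor [7] of the full Gabor frame is at most $2\sqrt r$ for every sparsity level.

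**The original ALPS.** Take $\Gamma=\mathbb Z_N^2$ and $Dx=\operatorname{diag}(\langle x,g_\lambda\rangle/\sqrt N)$. Then (7) holds with $c=N^{-1/2}$, and (8) is exactly the recursion of [1].

**Corollary.** *Let $m\ge2$ be a power of two, and keep $R=4mNK$ coefficients. For every $x^\natural\in\Sigma_K$, Theorems 1 and 2 apply with*

$$\eta=\frac{16mK}{s-1},\qquad \Delta\le4\sqrt m\,2^{-m}\|x^\natural\|+\frac{\|n\|}{\sqrt L}.$$

So the original ALPS reach relative accuracy $\varepsilon$ under SE of order $\mathcal O(K\log(1/\varepsilon))$. The number of retained coefficients can far exceed $M$, as it does in the Gabor experiment of [1]. The lifting removes the remaining error floor.

## 5. CONCLUSIONS

For Gaussian Gabor dictionaries, stable embedding of order $\mathcal O(K)$ suffices for efficient and exact recovery of synthesis-sparse signals, whatever the redundancy. The reason is that low rank after lifting is a tractable relaxation of the model which the same embedding still controls.

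The method returns the signal rather than a list of its atoms, so it bypasses the projection problem of [4] without solving it. It relies on the Gaussian window and requires an SVD at each step. We have not tested it numerically.

## Appendix: Technical derivations

**Lemma 1.** (1) We have $w(1-d)=w(d)$, so the even and odd residues each carry half of the energy of $w$. Fix $t=j+k$. As $j$ varies, $j-k=2j-t$ runs twice through the residues with the parity of $t$. Hence $\sum_j|Hx(j,t-j)|^2=|x(t)|^2$.

(2) Both sides have entries $e^{2\pi \mathrm i b(j+k)/N}x(j+k-2a)w(j-k)$.

(3) Expand $H\psi^\sigma_{a,b}(j,k)$ as a sum over $\tau\in j+k+N\mathbb Z$ and $\tau'\in j-k+N\mathbb Z$. Put $\xi=(\tau+\tau')/2$ and $\zeta=(\tau-\tau')/2$. The pair $(\xi,\zeta)$ runs once through

$$\bigcup_{e\in\{0,1\}}\big(j+\tfrac{eN}2+N\mathbb Z\big)\times\big(k+\tfrac{eN}2+N\mathbb Z\big).$$

Moreover, $\tau=\xi+\zeta$ and

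$$(\tau-a)^2+(\tau'-\tfrac12)^2=2(\xi-\tfrac a2-\tfrac14)^2+2(\zeta-\tfrac a2+\tfrac14)^2 .$$

The sum therefore factors for each $e$, which gives the formula.

(4) By the SVD, it suffices to take $Z=fh^T$ with arbitrary unit vectors $f,h$. For $e\in\{0,1\}$, the matrix $H\pi(e,0)g$ has norm one and rank at most two. It thus equals $\sum_{l=1}^2d_lf_lh_l^T$, with unit vectors $f_l,h_l$, weights $d_l\ge0$, and $d_1+d_2\le\sqrt2$. For $\nu=(a,b)$, part (2) gives

$$|\langle H^*Z,g_{(2a+e,b)}\rangle|\le\sum_ld_l\,|\langle f,\pi(\nu)f_l\rangle|\,|\langle h,\pi(\nu)h_l\rangle| .$$

By Cauchy–Schwarz and (5), the sum over $\nu\in\mathbb Z_N^2$ is at most $\sqrt2N$. As $(e,a,b)$ varies, $(2a+e,b)$ covers $\mathbb Z_N^2$ exactly twice. The claim follows. □

**Lemma 2.** By (5), $x=N^{-1}\sum_\nu\langle x,g_\nu\rangle g_\nu$. It therefore suffices to show that $\chi_0:=\max_\nu\|g_\nu\|_\Gamma\le\chi$. This is immediate for the full grid, so assume (2).

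Let $G(a,b)=\exp(-\frac\pi2(a^2/\sigma^2+\sigma^2b^2/N^2))$ and $\psi=\psi^\sigma_{0,0}$. Poisson summation gives

$$\langle\psi,\pi(\lambda)\psi\rangle=\frac\sigma{\sqrt2}\sum_{(a,b)\in\lambda+N\mathbb Z^2}G(a,b)\,e^{-\pi \mathrm i ab/N}. \tag{10}$$

At $\lambda=0$ every term is positive, because $N$ is even. Hence $\|\psi\|^2\ge\sigma/\sqrt2$, and $|\langle g,g_\lambda\rangle|\le\sum_{\lambda+N\mathbb Z^2}G$.

Expand $gg^*$ in the orthogonal basis $\{\pi(\nu)\}$ and sum its conjugates over $\Gamma$. This gives Janssen's representation [14]:

$$S=\sum_{\nu\in\Gamma^\perp}\langle g,g_\nu\rangle\pi(\nu),\qquad\Gamma^\perp=\tfrac N\beta\mathbb Z_N\times\tfrac N\alpha\mathbb Z_N .$$

Put $\Theta(y)=\sum_{l\in\mathbb Z}e^{-\pi yl^2}$. By (2),

$$\sum_{\nu\in\Gamma^\perp\setminus\{0\}}|\langle g,g_\nu\rangle|\le\Theta\Big(\frac{N^2}{2\beta^2\sigma^2}\Big)\Theta\Big(\frac{\sigma^2}{2\alpha^2}\Big)-1\le\Theta(1)^2-1<0.19 .$$

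So $S$ is invertible, $\chi_0$ is finite, and $\|(S-I)g_\nu\|_\Gamma\le0.19\chi_0$.

By Poisson summation again, the sum of $G$ over any translate of $\alpha\mathbb Z\times\beta\mathbb Z$ is at most

$$\frac{\sqrt2\sigma}{\alpha}\Theta\Big(\frac{2\sigma^2}{\alpha^2}\Big)\cdot\frac{\sqrt2N}{\sigma\beta}\Theta\Big(\frac{2N^2}{\sigma^2\beta^2}\Big)\le2r\,\Theta(4)^2<2.01\,r .$$

Thus $\|Sg_\nu\|_\Gamma\le r^{-1}\sum_{\lambda\in\Gamma}|\langle g_\nu,g_\lambda\rangle|\le2.01$. We conclude that $\chi_0\le2.01+0.19\chi_0$, so $\chi_0<5/2$. □

**Lemma 3.** Write $x=\sum c_\lambda g_\lambda\ne0$ with $\sum|c_\lambda|=A=\|x\|_\Gamma$. Let $v$ equal $A(c_\lambda/|c_\lambda|)g_\lambda$ with probability $|c_\lambda|/A$. Let $\bar v$ be the average of $s$ independent copies of $v$.

Let $F$ be either of the forms $L\|\cdot\|^2-\|\Phi\cdot\|^2$ and $\|\Phi\cdot\|^2-\mu\|\cdot\|^2$. By (3), $F(\bar v)\ge0$ and $F(v)\le(L-\mu)A^2$. Therefore

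$$0\le\mathbb EF(\bar v)=(1-\tfrac1s)F(x)+\tfrac1s\mathbb EF(v)\le(1-\tfrac1s)F(x)+\tfrac1s(L-\mu)A^2 .$$

Rearranging gives both inequalities. □

**Theorem 1.** We first derive an invariant shared by both algorithms. Put $\mathcal Q=D(I-\Phi^*\Phi/L)D^*$. If $\operatorname{rank}Z\le4R$, then $\|D^*Z\|\le\|Z\|$ and $\|D^*Z\|_\Gamma^2\le4c^2R\|Z\|^2$. Lemma 3 then gives

$$-q\eta\|Z\|^2\le\langle\mathcal QZ,Z\rangle\le q(1+\eta)\|Z\|^2,\qquad\|\Phi D^*Z\|^2\le2L\|Z\|^2. \tag{11}$$

Let $X_{i+1}$ be the output of $\mathcal M_R$ in (8), with $X_0=X_{-1}=0$. Set

$$X^\natural=\mathcal M_R(Dx^\natural),\qquad E_i=X_i-X^\natural,\qquad F_i=E_i+\theta_i(E_i-E_{i-1}).$$

Since $y_i-x^\natural=D^*(F_i-T)$, the argument of $\mathcal M_R$ in (8) equals $X^\natural+\mathcal QF_i+W$, where

$$W=(I-DD^*)T+\tfrac1LD\Phi^*(\Phi D^*T+n).$$

Lemma 3 and $\eta\le1$ give $\|\Phi D^*T\|\le\sqrt L\,(\|T\|+\|T\|_1/(2\sqrt R))$. With (11), this yields $|\langle Z,W\rangle|\le3\Delta\|Z\|$ whenever $\operatorname{rank}Z\le4R$.

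The matrix $X_{i+1}$ is at least as close to the argument of $\mathcal M_R$ as $X^\natural$ is. Expanding the two squared distances gives

$$\|E_{i+1}\|^2\le2\operatorname{Re}\langle E_{i+1},\mathcal QF_i\rangle+6\Delta\|E_{i+1}\|. \tag{12}$$

Every matrix in $\mathcal U_i=\operatorname{span}(X_{i+1},X_i,X_{i-1},X^\natural)$ has rank at most $4R$. By (11), the compression of $\mathcal Q$ to $\mathcal U_i$ has norm at most $q(1+\eta)$.

For LIHT we have $F_i=E_i$, so $\|E_{i+1}\|\le\rho\|E_i\|+6\Delta$. The theorem follows by induction, using $\|E_0\|\le\|x^\natural\|$ and $\|x_i-x^\natural\|\le\|E_i\|+\|T\|$. □

**Theorem 2.** Let $\delta=q\eta$, so that $\gamma=1-3q-12\delta$. Define

$$[Z,Z']=\operatorname{Re}\langle(\mathcal Q+\delta I)Z,Z'\rangle,\qquad[Z]=[Z,Z].$$

By (11), $0\le[Z]\le(q+2\delta)\|Z\|^2$ on $\mathcal U_i$. Write $A=E_{i+1}$, $B=E_i$ and $C=E_{i-1}$. Since $\theta_i\in[0,1]$,

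$$\begin{aligned}
2[A,B]&=[A]+[B]-[A-B],\\
2\theta_i[A,B-C]&\le[A]+[B-C],\\
2|\langle A,F_i\rangle|&\le3\|A\|^2+2\|B\|^2+\|C\|^2 .
\end{aligned}$$

Define the potential

$$V_i=[E_i]+[E_i-E_{i-1}]+3\delta\|E_i\|^2+\delta\|E_{i-1}\|^2 .$$

Substituting the three relations into (12) gives

$$\|A\|^2\le V_i-V_{i+1}+3[A]+6\delta\|A\|^2+6\Delta\|A\| .$$

Now use $[A]\le(q+2\delta)\|A\|^2$ and $6\Delta\|A\|\le\frac\gamma2\|A\|^2+18\Delta^2/\gamma$ to obtain

$$V_{i+1}+\tfrac\gamma2\|E_{i+1}\|^2\le V_i+18\Delta^2/\gamma. \tag{13}$$

Since $3q+9\delta\le1$, we also have $0\le V_i\le\|E_i\|^2+\|E_{i-1}\|^2$. Adding two consecutive instances of (13) therefore gives

$$(1+\tfrac\gamma2)V_{i+2}\le V_i+36\Delta^2/\gamma .$$

The initial values satisfy $V_0\le(q+6\delta)\|x^\natural\|^2\le\|x^\natural\|^2/2$ and $V_1\le V_0+18\Delta^2/\gamma$. Hence

$$V_i\le\tfrac12(1+\tfrac\gamma2)^{-\lfloor i/2\rfloor}\|x^\natural\|^2+72\Delta^2/\gamma^2 .$$

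By (13), $\|E_{i+1}\|^2\le\gamma^{-1}(1+\frac\gamma2)^{-\lfloor i/2\rfloor}\|x^\natural\|^2+180\Delta^2/\gamma^3$. Take square roots and add $\|T\|\le\Delta$. □

**Theorem 3.** (a) The conjugate of an atom is an atom. So for $v\in\Sigma_s$, both $\operatorname{Re}v$ and $\operatorname{Im}v$ lie in $\Sigma_{2s}$. As $\Phi$ is real, it suffices to treat the set $\mathcal T$ of real unit vectors in $\Sigma_{2s}$.

By the matrix deviation inequality [15], with probability at least $1-e^{-z^2}$,

$$\sup_{v\in\mathcal T}\big|\|\Phi v\|-1\big|\le\frac{C'}{\sqrt M}\Big(\mathbb E\sup_{v\in\mathcal T}\langle v,\xi\rangle+z\Big),$$

where $\xi$ is a standard Gaussian vector in $\mathbb R^N$ and $C'$ is absolute.

Put $\xi_\lambda=\langle\xi,g_\lambda\rangle$. Lemma 1 gives $\|v\|_G\le2\sqrt{2s}$ on $\mathcal T$. By (5), for every $t\ge0$,

$$\langle v,\xi\rangle\le\frac1N\sum_\lambda|\langle v,g_\lambda\rangle||\xi_\lambda|\le2t\sqrt{2s}+\Big(\frac1N\sum_\lambda(|\xi_\lambda|-t)_+^2\Big)^{1/2}.$$

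The variable $|\xi_\lambda|^2$ is a convex combination of two squared standard normals, so $\mathbb Ee^{|\xi_\lambda|^2/4}\le\sqrt2$. Since $(y-t)_+^2\le4e^{(y^2-t^2)/4}$ for $y\ge0$, we get $\mathbb E(|\xi_\lambda|-t)_+^2\le6e^{-t^2/4}$.

The expected supremum is thus at most $2t\sqrt{2s}+(6Ne^{-t^2/4})^{1/2}$. Choose $t=2\sqrt{\log(eN/s)}$ and $z=\epsilon\sqrt M/(2C')$.

(b) By (5), the $2N^2$ vectors $g_\lambda/\sqrt N$ and $\mathrm ig_\lambda/\sqrt N$ form a Parseval frame of $\mathbb R^{2N}$. The restricted invertibility theorem [16] states that a Parseval frame of $P$ vectors in $\mathbb R^d$ contains $\lfloor d/4\rfloor$ vectors whose Gram matrix is at least $\frac d{4P}I$. We obtain $v_1,\dots,v_{N/2}$ among the $g_\lambda$ and $\mathrm ig_\lambda$ such that $\|\sum c_jv_j\|\ge\|c\|/2$ for all real $c$.

By [17, Lemma 10.12], there are at least $(N/8K)^{K/2}$ subsets $I\subset\{1,\dots,N/2\}$ of size $K$ with pairwise intersections smaller than $K/2$. For each $I$, averaging over signs gives $x_I=\sum_{j\in I}\pm v_j\in\Sigma_K$ with $\|\Phi x_I\|^2\le K$. Distinct sets satisfy $\|x_I-x_{I'}\|\ge\sqrt K/2$.

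The decoder returns $x_I$ on input $\Phi x_I$. This input is also $\Phi x_{I'}+n$ with $n=\Phi(x_I-x_{I'})$. Therefore $\|\Phi x_I-\Phi x_{I'}\|\ge\sqrt K/(2C_0)$. Comparing volumes in $\mathbb R^{2M}$ gives $(N/8K)^{K/2}\le(1+4C_0)^{2M}$. □

**Theorem 4.** Call $\psi^\sigma_{a,0}/\|\psi^\sigma_{a,0}\|$, for $a\in\mathbb R$, a *probe* of width $\sigma$. We prove a stronger statement, simultaneously for all $\sigma$ and $K$. If $\varphi$ is a probe of width $\sigma$, and all columns of a matrix $X$ lie in one span of $K$ atoms of width $\sigma$, then

$$\frac1N\sum_\lambda\|X^*\pi(\lambda)\varphi\|^{2p}\le\frac{K^{1-p}}p\|X\|^{2p}. \tag{14}$$

For $p=1$, this is (5). Assume that it holds for $2p$.

Let $Z_1,Z_2,\dots$ be the liftings of the columns $x_1,x_2,\dots$ of $X$. By Lemma 1(3), the columns of all the $Z_l$ lie in one span of $2K$ atoms of width $\sigma/\sqrt2$. Let $U$ be an orthonormal basis matrix of that span, so that $\|U\|^2\le2K$. Likewise, the columns of $Y=[Z_1^T\ Z_2^T\ \cdots]$ lie in one span of $2K$ such atoms, and $\|Y\|=\|X\|$.

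Fix $e\in\{0,1\}$. By Lemma 1(3),

$$H\pi(e,0)\varphi=d\,\big(fh^T+(Jf)(Jh)^T\big)$$

for some $d>0$ and probes $f,h$ of width $\sigma/\sqrt2$. The left side has norm one and all entries of $f,h$ are positive, so $d\le1/\sqrt2$.

Lemma 1(2) gives $JZ_lJ^T=Z_l$. Also, $J$ commutes with each $\pi(\nu)$ up to sign. The two rank-one terms therefore contribute equally, and for $\nu=(a,b)$,

$$\langle x_l,\pi(2a+e,b)\varphi\rangle=2d\,\big\langle Z_l,\ \pi(\nu)f\,(\pi(\nu)h)^T\big\rangle .$$

The last inner product is $(\pi(\nu)f)^*Z_l\overline{\pi(\nu)h}$, and $Z_l=UU^*Z_l$. Applying Cauchy–Schwarz and summing squares over $l$ gives

$$\|X^*\pi(2a+e,b)\varphi\|\le\sqrt2\,\|U^*\pi(\nu)f\|\,\|Y^*\pi(\nu)h\| .$$

Raise this to the power $2p$ and sum over $\nu$. By Cauchy–Schwarz and the induction hypothesis for $U$ and $Y$, the sum divided by $N$ is at most

$$2^p\Big(\frac{2K}{2p}\Big)^{1/2}\Big(\frac{(2K)^{1-2p}}{2p}\|X\|^{4p}\Big)^{1/2}=\frac{K^{1-p}}p\|X\|^{2p}.$$

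Averaging over $e$ counts every $\lambda$ once, which proves (14).

For sharpness, fix $K$, take $\sigma=\sqrt N$, and let $N\to\infty$. Let $x=\sum_{j=1}^Kg_{\lambda_j}$, where the mutual distances of the $\lambda_j$ on $\mathbb Z_N^2$ are of order $N$. By (10), $\|x\|^2\to K$, and

$$|\langle x,g_\lambda\rangle|^2=e^{-\pi|\lambda-\lambda_j|^2/N}+o(1)$$

uniformly on discs of radius $\mathcal O(\sqrt N)$ about each $\lambda_j$. Taking Riemann sums, the left side of (9) has lower limit at least $K\int_{\mathbb R^2}e^{-\pi p|z|^2}dz=K/p$. The right side also tends to $K/p$. □

**Corollary.** Let $z$ be the diagonal of $Dx^\natural$, and put $\tau=2/m\le1$. Theorem 4 with $p=1/m$ gives

$$\|z\|_{\ell_\tau}\le m^{m/2}(NK)^{(m-1)/2}\|x^\natural\| .$$

Every discarded entry has modulus at most $R^{-1/\tau}\|z\|_{\ell_\tau}$. Hence both $\|T\|$ and $\|T\|_1/\sqrt R$ are at most

$$R^{1/2-1/\tau}\|z\|_{\ell_\tau}\le\sqrt m\,(mNK/R)^{(m-1)/2}\|x^\natural\|=\sqrt m\,2^{1-m}\|x^\natural\| .$$

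Finally, $\eta=4R/(N(s-1))=16mK/(s-1)$. □
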